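\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\adv}{\mathsf{adv}}
\DeclareMathOperator{\MCE}{MCE}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\sgn}{sign}
\let\phi\varphi

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Why is loss prediction the same as auditing? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
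Gollakota, Gopalan, Karan, Peale and Wieder proved that a model's estimate of its own loss can be beaten precisely when the model fails a multicalibration test. Their theorem consists of two inequalities, which concern two different classes of loss predictors and are proved by two separate reductions.

We replace both reductions by one supremum. For a suitable intermediate class, the two inequalities are the two halves of the bound $0\le (f-h)^2\le 1$ for numbers $f,h\in[0,1]$. The proof uses no auxiliary lemma and no theory of proper losses. It recovers the original constants, applies to every loss with values in $[0,1]$, and gives a two-sided bound for a single class. We also shorten and strengthen their second theorem, on predicting many losses at once.
\end{abstract}

\section{Introduction}

A model that outputs the probability of a label also forecasts its own performance. If its probabilities are right, they determine the loss it should expect on each input. A user who doubts this forecast can train a second model, a \emph{loss predictor}, by regression on the losses actually observed.

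Gollakota, Gopalan, Karan, Peale and Wieder \cite{GGKPW} determined when the second model can win. Given a class $\cF$ of loss predictors, they define an enlarged class $\cF'$ and a class $\cC$ of tests. Their main result \cite[Theorem 4.1]{GGKPW} is
\begin{equation}\label{eq:original}
\tfrac12\,\adv(\cF)\ \le\ \MCE(\cC,p)\ \le\ \sqrt{\adv(\cF')}.
\end{equation}
Here $\MCE$ is the multicalibration error of the model $p$, and $\adv$ is the largest improvement in squared error over the model's own forecast.

\subsection{Our contributions}

\paragraph{One argument for both directions.}
The proof in \cite{GGKPW} starts from the representation theorem for proper losses. It establishes two claims about regression and derives two lemmas from them. One lemma turns a loss predictor into a test, and the other turns a test into a loss predictor by a projected gradient step. A final argument selects an extremal test, corrects its sign, and verifies that the gradient step lands in $\cF'$.

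We instead consider the class $\cG$ obtained by omitting the projection from the definition of $\cF'$. On $\cG$ the advantage is exactly a quadratic in one parameter, with leading coefficient between $-1$ and $0$. Taking a supremum gives
\begin{equation}\label{eq:two-sided}
\MCE(\cC,p)^2\ \le\ \adv(\cG)\ \le\ 2\MCE(\cC,p).
\end{equation}
This contains \eqref{eq:original}, because $\adv(\cF)\le\adv(\cG)\le\adv(\cF')$. No extremal test is selected and no sign has to be tracked.

The original proof is already elementary, and ours shares its basic calculation, the expansion of a square. The saving comes from doing that calculation once, on a class for which it gives both bounds. Analogous bounds are known for predicting labels \cite{BGHN,NBG}, and we compare with them in Section~\ref{sec:related}.

\paragraph{Many losses.}
The second theorem of \cite{GGKPW} learns one predictor whose own forecasts can be beaten by at most $16\alpha+4\epsilon$, for every $1$-Lipschitz proper loss. Its proof goes through product classes of tests and an approximate basis from \cite{OKK}. We give a direct proof that removes the Lipschitz assumption and improves the bound to $4\alpha+\epsilon$ (Theorem~\ref{thm:many}).

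\subsection{Takeaways from the proof}

\paragraph{Properness is not needed for the equivalence.}
Apart from its range, the only thing we use about the loss is that a function of a binary label is affine in that label.

\paragraph{Auditing measures the advantage of $\cG$.}
Neither class in \eqref{eq:original} satisfies the two-sided bound \eqref{eq:two-sided}. A large violation can coexist with $\adv(\cF)=0$, and $\adv(\cF')$ can be positive when there is no violation at all.

\paragraph{Organization.}
Sections~\ref{sec:lp} and~\ref{sec:mc} contain the definitions, and Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:many} and Appendix~\ref{app:many} treat many losses; the main theorem does not depend on them. Section~\ref{sec:related} describes earlier work.

\section{Loss prediction}\label{sec:lp}

We use the setting of \cite{GGKPW}. Expectations are over $(x,y)\sim\cD$, a distribution on $\X\times\{0,1\}$, and all functions are measurable. Fix a predictor $p:\X\to[0,1]$ and a loss $\ell:\{0,1\}\times[0,1]\to[0,1]$. Put
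\[
H_\ell(v)=(1-v)\,\ell(0,v)+v\,\ell(1,v)\in[0,1],
\qquad
H'_\ell(v)=\ell(1,v)-\ell(0,v)\in[-1,1].
\]
Substituting $y=0$ and $y=1$ verifies that
\begin{equation}\label{eq:affine}
\ell(y,v)-H_\ell(v)=(y-v)\,H'_\ell(v).
\end{equation}
For us the prime is only notation. For proper losses, \cite{GGKPW} introduces $H_\ell$ and $H'_\ell$ as a concave function and a superderivative satisfying \eqref{eq:affine}, following \cite{GR}. The two cases of \eqref{eq:affine} force the formulas above, so these are the same functions.

\begin{definition}[Loss predictor]
Let $\phi(p,x)\in\Phi$ be a collection of features that includes $p(x)$. A \emph{loss predictor} is a bounded function $f:\Phi\to\R$. The \emph{self-entropy predictor} is the one that outputs $H_\ell(p(x))$.
\end{definition}

The features are otherwise arbitrary, so this covers the prediction-only, input-aware and representation-aware models of \cite{GGKPW}. We identify a function $f$ on $\Phi$ with the random variable $f(\phi(p,x))$. We write
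\[
z=\ell(y,p(x)),\qquad h=H_\ell(p(x))
\]
for the loss incurred and the model's forecast of it. Both lie in $[0,1]$.

\begin{definition}[Advantage]
The \emph{advantage} of $f$ is $\adv(f)=\E[(z-h)^2]-\E[(z-f)^2]$. For a class $\cF$, let $\adv(\cF)=\sup_{f\in\cF}\adv(f)$.
\end{definition}

\section{Multicalibration}\label{sec:mc}

Multicalibration \cite{HKRR} asks that no test in a given class correlate with the prediction error.

\begin{definition}[Multicalibration error]
For a class $\cC$ of tests $c:\Phi\to[-1,1]$, let
\[
\MCE(\cC,p)=\sup_{c\in\cC}\big|\E[(y-p(x))\,c(\phi(p,x))]\big|.
\]
\end{definition}

We use suprema where \cite{GGKPW} uses maxima, so nothing is assumed to be attained.

\section{Advantage and multicalibration auditing}\label{sec:main}

Let $\Pi$ send a real number to the nearest point of $[0,1]$. The following statement is \cite[Theorem 4.1]{GGKPW}, with properness removed and the class $\cG$ inserted on both sides.

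\begin{theorem}\label{thm:main}
Let $\cF$ be a nonempty class of loss predictors $f:\Phi\to[0,1]$, and let
\begin{align*}
\cC&=\{(f-h)\,H'_\ell(p(x)) : f\in\cF\},\\
\cG&=\{h+\beta(f-h) : f\in\cF,\ \beta\in[-1,1]\},\\
\cF'&=\{\Pi\circ g : g\in\cG\}.
\end{align*}
Then
\[
\tfrac12\adv(\cF)\ \le\ \tfrac12\adv(\cG)\ \le\ \MCE(\cC,p)\ \le\ \sqrt{\adv(\cG)}\ \le\ \sqrt{\adv(\cF')}.
\]
\end{theorem}

\begin{proof}
Let $m_f=\E[(z-h)(f-h)]\in[-1,1]$. By \eqref{eq:affine}, $\MCE(\cC,p)=\sup_f|m_f|$. Expanding the square gives
\begin{equation}\label{eq:square}
\adv\big(h+\beta(f-h)\big)=2\beta m_f-\beta^2\,\E[(f-h)^2].
\end{equation}
Since $0\le(f-h)^2\le1$,
\[
m_f^2-(\beta-m_f)^2\ =\ 2\beta m_f-\beta^2\ \le\ \adv\big(h+\beta(f-h)\big)\ \le\ 2\beta m_f .
\]
The supremum over $\beta\in[-1,1]$ and $f\in\cF$ is
\[
\MCE(\cC,p)^2\ \le\ \adv(\cG)\ \le\ 2\MCE(\cC,p).
\]
The two outer inequalities hold because $\cF\subseteq\cG$, and because $\Pi$ never moves a number farther from $z\in[0,1]$.
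\end{proof}

The proof keeps the algorithmic content of the original. The case $\beta=1$ shows that the test $(f-h)H'_\ell(p(x))$ witnesses a violation of at least $\adv(f)/2$. The case $\beta=m_f$ gives a loss predictor with advantage at least $m_f^2$.

\paragraph{On tightness.}
Take the squared loss, for which $H_\ell(v)=v(1-v)$. Let $p\equiv0$ and $y\sim\Ber(\mu)$, and let $\cF$ consist of one constant $a\in(0,1]$. Then $\MCE(\cC,p)=a\mu$, and a constant $t$ has advantage $2t\mu-t^2$. For $a=1$, both upper bounds on $\MCE$ are equalities. For $\mu=1$, we have $\adv(\cF)/\MCE(\cC,p)=2-a$, so the factor $\frac12$ is also optimal.

\paragraph{On the choice of class.}
In that example, $a=1$ and $\mu=\frac12$ give $\adv(\cF)=0$ and $\MCE(\cC,p)=\frac12$. So \eqref{eq:two-sided} fails with $\cF$ in place of $\cG$.

It also fails with $\cF'$. Keep the squared loss and take two equally likely inputs. On the first, let $p=0$ and $y\sim\Ber(\frac18)$. On the second, let $p=\frac14$ and $y=0$. The conditional means of $z-h$ are $\frac18$ and $-\frac18$, so $\cF=\{h+\frac18\}$ gives $\MCE(\cC,p)=0$. However, $\Pi(h-\frac18)\in\cF'$ equals $h$ on the first input and $z$ on the second, so it has advantage $\frac1{128}$.

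\section{Predicting many losses at once}\label{sec:many}

We now let the loss vary, and write $\adv_\ell$ for the corresponding advantage. A loss is \emph{proper} if, for each $u\in[0,1]$, the expectation $\E_{y\sim\Ber(u)}[\ell(y,v)]$ is minimized at $v=u$. We access $\cF$ through the same oracle as \cite[Definition 5.2]{GGKPW}.

\begin{definition}[Weak agnostic learner]
An \emph{$\alpha$-weak agnostic learner} for $\cF$, with sample size $n$ and failure probability $\eta$, receives $n$ independent copies of a pair $(\phi,r)\in\Phi\times[-1,1]$. With probability at least $1-\eta$, one of the following happens:
\begin{itemize}
\item it returns some $f\in\cF$ with $\E[f(\phi)\,r]\ge\alpha/2$;
\item it returns $\bot$, and $\E[f(\phi)\,r]\le\alpha$ for all $f\in\cF$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:many}
Let $\alpha,\epsilon,\delta>0$ and $K=\lceil2/\epsilon\rceil$. Let $\cL$ be any class of proper losses with values in $[0,1]$. Let $\cF$ be a class of functions $\Phi\to[-1,1]$ that is closed under negation and contains the self-entropy predictor of each $\ell\in\cL$. Suppose $\cF$ has an $\alpha$-weak agnostic learner with sample size $n$ and failure probability at most $\alpha^2\delta/(2K)$.

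Then an algorithm using at most $2n/\alpha^2$ samples finds, with probability at least $1-\delta$, a predictor $p$ such that
\[
\adv_\ell(\cF)\le4\alpha+\epsilon\qquad\text{for every }\ell\in\cL.
\]
\end{theorem}

Taking $\cL$ to be the $1$-Lipschitz proper losses recovers \cite[Theorem 5.3]{GGKPW}. That theorem assumes the smaller failure probability $\alpha^2\delta/(4\lceil2/\epsilon+1\rceil)$ and obtains the bound $16\alpha+4\epsilon$.

The proof is in Appendix~\ref{app:many}. It rounds the predictions to a grid. On a grid, each $H'_\ell$ is exactly an average of signed thresholds, so the losses never have to be approximated.

\section{Related work}\label{sec:related}

\paragraph{Loss prediction.}
The framework and the inequalities \eqref{eq:original} are due to \cite{GGKPW}. So is the use of \eqref{eq:affine} to read a multicalibration test as a correlation with $z-h$. The identity \eqref{eq:affine} for general losses also underlies loss outcome indistinguishability \cite{GHKRW}. Rabanser and Papernot \cite{RP} apply the equivalence to selective classification.

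\paragraph{Calibration and squared error.}
The link between correlation with a residual and a drop in squared error is standard in boosting and in multicalibration \cite{HKRR,GHKRS}; a recent instance is \cite[Proposition G.1]{Oko}. The closest precedent for our proof is the work of B{\l}asiok, Gopalan, Hu and Nakkiran \cite[Theorem 2.4]{BGHN}. They relate smooth calibration error to the gain from Lipschitz post-processing, with the same constants as \eqref{eq:two-sided}. They prove the two directions separately, the second by a projected step whose size is the signed correlation. That step size is our maximizer $\beta=m_f$.

Two-sided bounds for one family of signed perturbations appear in Nakkiran et al.\ \cite[Theorem 43]{NBG}, for label prediction in a dual parametrization. We claim neither that device nor the quadratic expansion as new. Our observation is that the unprojected class $\cG$ is such a family for loss prediction, and that its advantage lies between those of the two classes of \cite{GGKPW}.

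\paragraph{Proper losses and thresholds.}
The decomposition of proper losses into thresholds is known \cite{LHSW,KLST}. Okoroafor, Kleinberg and Kim \cite[Section 3.2]{OKK} combine it with discretized predictions to control proper calibration. Theorem~\ref{thm:many} uses their idea inside the boosting loop of \cite{HKRR,GKSZ}, which is also the loop used in \cite{GGKPW}.

\appendix
\section{Proof from Section~\ref{sec:many}}\label{app:many}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Advantages never exceed $1$, so we may assume $\alpha\le1$. Let $V=\{(2j-1)/(2K):1\le j\le K\}$. Every point of $[0,1]$ is within $\epsilon/4$ of $V$. For $v\in V$, let $\sigma_v(u)$ be $1$ if $u\le v$ and $-1$ otherwise.

\medskip\noindent\emph{The algorithm.}
Start with $q\equiv\frac12$ and run at most $\lfloor2/\alpha^2\rfloor$ rounds. In each round, let $p$ be $q$ rounded to a nearest point of $V$, and draw $n$ fresh samples. For each $v\in V$, call the learner on the pairs
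\[
\big(\phi(p,x),\ \sigma_v(p(x))\,(y-q(x))\big).
\]
If every call returns $\bot$, output $p$. Otherwise take some $v$ whose call returned a function $f$, and replace $q$ by $\Pi\big(q+\frac\alpha2\,\sigma_v(p)f\big)$.

\medskip\noindent\emph{Termination.}
There are at most $2K/\alpha^2$ calls, so with probability at least $1-\delta$ none fails. Assume this from now on. Since $\Pi$ does not increase the distance to $y$, each update lowers $\E[(y-q)^2]$ by at least
\[
\alpha\,\E[f\,\sigma_v(p)(y-q)]-\tfrac{\alpha^2}{4}\,\E[f^2]\ \ge\ \tfrac{\alpha^2}4 .
\]
Initially $\E[(y-q)^2]=\frac14$, so there are at most $1/\alpha^2$ updates. The algorithm therefore outputs a predictor by round $\lfloor1/\alpha^2\rfloor+1\le\lfloor2/\alpha^2\rfloor$. In that round every call returns $\bot$. As $\cF$ is closed under negation and $|p-q|\le\epsilon/4$, we obtain
\begin{equation}\label{eq:thresholds}
\big|\E[f\,\sigma_v(p)(y-p)]\big|\le\alpha+\epsilon/4
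\qquad\text{for all } f\in\cF,\ v\in V.
\end{equation}

\medskip\noindent\emph{The advantage.}
Fix $\ell\in\cL$. By \eqref{eq:affine}, properness says that $H_\ell(u)\le H_\ell(v)+(u-v)H'_\ell(v)$ for all $u,v\in[0,1]$. Adding the same inequality with $u$ and $v$ exchanged gives $(u-v)(H'_\ell(v)-H'_\ell(u))\ge0$. Thus $H'_\ell$ is nonincreasing. Since $|H'_\ell|\le1$, with the convention $\sgn(0)=1$ we have
\[
H'_\ell(u)=\frac12\int_{-1}^1\sgn\big(H'_\ell(u)-t\big)\,dt .
\]
For fixed $t$, the integrand is a nonincreasing $\pm1$-valued function of $u\in V$. It is therefore either some $\sigma_v$ or the constant $-1=-\sigma_{\max V}$. Averaging \eqref{eq:thresholds} over $t$ and using \eqref{eq:affine} gives
\[
\big|\E[f\,(z-h)]\big|\le\alpha+\epsilon/4\qquad\text{for all } f\in\cF.
\]
This includes $f=h$. The identity \eqref{eq:square} holds for every bounded $f$, and at $\beta=1$ it yields
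\[
\adv_\ell(f)\ \le\ 2\,\E[f\,(z-h)]-2\,\E[h\,(z-h)]\ \le\ 4\alpha+\epsilon. \qedhere
\]
\end{proof}

\end{document}
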